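# Compressing Generalized Stable Matching Networks: Seven Terminals but Not Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bipartite networks in which every edge has its own trade-off between the payoffs of its ends, given by an arbitrary decreasing bijection of the real line. A part of such a network meets the rest through $k$ pendant terminals. Its other nodes must be matched, and payoffs may be any real numbers. We ask whether the part can be replaced by one whose size depends only on $k$, without changing the stable outcomes seen at the terminals. This is always possible if and only if $k\le 7$. In that range $3k$ inner nodes suffice. For $k=8$ and every $L$, we give a network with $6L+20$ nodes and piecewise linear payoffs whose every replacement has at least $L$ nodes, whatever payoff functions it uses. The positive result rests on an elimination theorem for networks that satisfy Hall's condition strictly and whose sides differ in size by at most three.

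## 1 Introduction

Suppose that a large matching market trades with the outside world over only a few links. An outsider sees which links are used and what is offered on them. Could a small market produce exactly the same stable outcomes on these links? We study this question in the model of Mani, Ozdaglar and Pentland [12], where the payoff of a node depends on its partner and, nonlinearly, on its share.

Their Theorem 1 settles the simplest case. In a network with sides $A,B$, where $|A|-|B|=1$, consider the stable offer profiles whose equality subgraph contains an alternating spanning tree. Along these profiles, the offer of one node of $A$ is a continuous increasing function of the offer of any other. Seen from these two nodes, the whole network therefore acts as one common neighbor. We determine how far this extends.

Similar questions have been studied without nonlinear payoffs. Replacements of bounded size exist for flow values [8] and for unweighted linkages [11]. Eppstein and Vazirani [6] construct them for weighted matchings with at most three terminals and ask about more. With transferable utility, a bipartite network with terminals is described by a valuated gammoid [7, 9]. Ingleton and Piff [10] showed that gammoids of rank at most three are strict, and Fink and Olarte [7, Theorem 7.5] showed that strictness of a valuated gammoid can be tested locally. These two results are the closest predecessors of our Theorem 1, and we do not claim its transferable utility case as new.

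With nonlinear payoffs, a stable matching need not maximize any total weight, and the behavior at the terminals is no longer a finite table of numbers. Work on this model has treated existence, lattice structure and computation [1, 3, 5, 12, 13]. We know of no earlier result on its compression.

As in Section 3 of [12], offers range over all real numbers. We require every node other than a terminal to be matched. A network with $k$ terminals then has two *ranks* $r_A,r_B$, defined below, with $r_A+r_B=k$. We prove the following.

- If $\min(r_A,r_B)\le3$, there is an equivalent network with at most $3k$ inner nodes (Theorem 2). This covers every network with at most seven terminals.
- For any prescribed $r_A,r_B\ge4$, no size bound exists. With eight terminals, some networks can be shrunk by at most a constant factor (Theorem 3).

One application is to buyer-seller networks. Under the assumptions above, a region attached by seven links can be replaced by 21 traders, and the same replacement works whatever the rest of the market is. Another concerns inference from observed bargains. Observations on seven links can always be explained by 21 hidden agents, while finitely many observations on eight links can prove that there are more than any given number.

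Section 2 sets up the model. Section 3 proves the compression theorem, and Section 4 constructs the incompressible networks.

## 2 Setup

### 2.1 Network and Payoffs

A **network** $S$ is a finite bipartite graph with sides $A$ and $B$, not necessarily connected. Each edge $ab$ has a Pareto payoff function $v_b(a,\cdot)$, which is a decreasing bijection of $\mathbb R$. An offer profile $O$ is stable if $O_b\ge v_b(a,O_a)$ on every edge.

We reverse signs on $B$. Put $p_a=O_a$, $p_b=-O_b$ and $g_{ab}=-v_b(a,\cdot)$. Each $g_{ab}$ is an increasing bijection of $\mathbb R$, hence continuous. The **profile** $p$ is **stable** if
$$p_b\le g_{ab}(p_a)\quad\text{for every edge }ab .$$
An edge is **tight** if equality holds, and the tight edges form the spanning subgraph $EQ(p)$. Raising a node of $A$ or lowering a node of $B$ preserves stability. An *identity edge* has $g_{ab}(x)=x$. We write $p\ll q$ if $p$ is strictly smaller in every coordinate.

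### 2.2 Terminals and Records

A **network with terminals** has a set $K$ of $k\ge1$ labelled nodes of degree one, no two of them adjacent. The other nodes are **inner**, and form sets $A^\circ\subseteq A$ and $B^\circ\subseteq B$.

An **outcome** is a stable profile together with a tight matching that covers all inner nodes. Its **record** consists of $p_K$ and the set of matched terminals. Two networks with the same terminals, on the same sides, are **equivalent** if they have the same records. Stability is a condition on single edges, so equivalent networks can be exchanged inside any larger network that meets them only at the terminals.

The **ranks** are
$$r_A=|A|-|B^\circ|,\qquad r_B=|B|-|A^\circ| .$$
Their sum is $k$. In every outcome, $r_A$ counts the unmatched terminals in $A$ together with the matched terminals in $B$.

### 2.3 Paths and Perfect Matchings

For a path $P$, let $f^P$ be the composition of $g_{ab}$ for its steps from $A$ to $B$ and $g_{ab}^{-1}$ for its steps from $B$ to $A$. These finitely many increasing bijections are the path induced offer functions of [12]. Let $p$ be stable and let $M$ be a tight matching. If $P$ is an $M$-alternating path from an unmatched $a\in A$ to a node $u$, then
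$$p_u\le f^P(p_a),\tag{1}$$
with equality when $P$ is tight.

We use the standard existence theorem with reservation utilities [1, 5, 12, 13] in the following form.

> Given real numbers $\lambda_a$ $(a\in A)$ and $\mu_b$ $(b\in B)$, there are a stable profile with $p_a\ge\lambda_a$ and $p_b\le\mu_b$, and a tight matching, such that every unmatched node is at its bound.

The next two lemmas adapt the perturbation argument of [2] and the comparison argument of [5].

**Lemma 1.** *Let $S$ have a perfect matching. Call a profile perfect if it is stable and has a tight perfect matching.*

1. *There are perfect profiles with all coordinates arbitrarily low, and perfect profiles with all coordinates arbitrarily high.*
2. *If $p$ is perfect, there are perfect profiles $q\gg p$ arbitrarily close to $p$.*

*Proof.* If the matching given by the existence theorem is not perfect, it has an augmenting path $P$ from some $a$ to some $b$. Then (1) gives $\mu_b\le f^P(\lambda_a)$. We can make all such inequalities fail by fixing $\mu$ and taking $\lambda$ low, or by fixing $\lambda$ and taking $\mu$ high. This proves the first claim.

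For the second, apply the existence theorem to the network $EQ(p)$, with $\lambda_a=p_a+\varepsilon$ and $\mu_b=p_b+\delta$. In this network $f^P(p_a)=p_b$, so the matching is perfect when $\varepsilon$ is small relative to $\delta$. The resulting profile satisfies $q\gg p$ and tends to $p$ as $\delta\to0$. Edges outside $EQ(p)$ remain slack for small $\delta$. ∎

### 2.4 Alternating Forests

A nonempty bipartite graph has **surplus** if every nonempty $B'\subseteq B$ has more than $|B'|$ neighbors. A **base** is the set of nodes of $A$ missed by a matching that covers $B$. If $M$ is such a matching, Hall's theorem shows that the following are equivalent:

- the graph has surplus;
- every node of $A$ lies in a base;
- every node is reached by an $M$-alternating path from an unmatched node.

A stable profile $p$ **supports** $I$ if $I$ is a base of $EQ(p)$. It is a **forest profile** if $EQ(p)$ has surplus. When $|A|-|B|=1$, the forest profiles are the stable alternating spanning tree generating offer profiles of [12].

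**Lemma 2.** *Let $S$ have surplus and let $I$ be a base. For each $x\in\mathbb R^I$ there is a unique forest profile $Y^I(x)$ that supports $I$ and equals $x$ on $I$. It has the following properties.*

1. *If $q$ supports $I$ and $q_I\le x$, then $q\le Y^I(x)$.*
2. *The map $Y^I$ is continuous, and $x\ll x'$ implies $Y^I(x)\ll Y^I(x')$. If all $x_i$ tend to $+\infty$, or all tend to $-\infty$, so do all coordinates of $Y^I(x)$.*
3. *Let $i\in I$ and $a\in A\setminus I$. Let $x_i\to-\infty$ with the other coordinates fixed. Then $Y^I_a(x)\to-\infty$ if and only if $I-i+a$ is a base.*

*Proof.* Let $Q$ be the set of stable profiles that support $I$ and equal $x$ on $I$. It is nonempty by Lemma 1 applied to $S-I$. It is closed, and it is bounded above by (1). Hence it has a maximal element $y$, with a tight matching $M$ that misses exactly $I$.

Let $Z$ be the set of nodes not reached from $I$ by tight alternating paths. Then $M$ matches $Z$ perfectly, and no tight edge joins $A\setminus Z$ to $B\cap Z$. If $Z$ were nonempty, Lemma 1 would let us raise $y$ slightly on $Z$ and stay in $Q$. So $y$ is a forest profile.

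Now let $y$ be any forest profile and let $q$ support $I$. Put $Z=\{u:y_u<q_u\}$. If $b\in Z$ and $ab\in EQ(y)$, then
$$g_{ab}(y_a)=y_b<q_b\le g_{ab}(q_a),$$
so $a\in Z$. By surplus, a nonempty $Z$ has more nodes in $A$ than in $B$. On the other hand, if $a\in Z\setminus I$, its partner $b$ in the $q$-tight matching satisfies $y_b\le g_{ab}(y_a)<q_b$. Thus a nonempty $Z$ meets $I$. The same argument applies to $\{u:y_u\le q_u\}$. This proves uniqueness, claim 1 and strict monotonicity.

Every coordinate of $Y^I(x)$ equals $f^P(x_i)$ for some $i\in I$ and some alternating path $P$. This gives the limits in claim 2 and shows that $Y^I$ is locally bounded. Its graph is closed, so it is continuous.

Finally, $I-i+a$ is a base exactly when an alternating path leads from $i$ to $a$. In that case (1) gives $Y^I_a(x)\to-\infty$. Otherwise $Y^I_a(x)$ is one of the finitely many numbers $f^P(x_{i'})$ with $i'\ne i$. ∎

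In particular, every forest profile can be approximated by strictly higher forest profiles, and by strictly lower ones.

**Lemma 3.** *Let a sequence of forest profiles converge coordinatewise to $\bar y$, with values in $[-\infty,\infty]$. Let $X^-,X^0,X^+$ be the sets where $\bar y$ is $-\infty$, finite and $+\infty$. For every $R$ there is a forest profile that is below $-R$ on $X^-$ and above $R$ on $X^+$. On $X^0$ we may require it to equal $\bar y$, or to be below $-R$, or to be above $R$.*

*Proof.* Pass to a subsequence with a constant equality subgraph. Its edges stay within the three classes. Hence each nonempty class induces a network with surplus, and $\bar y$ is a forest profile on $X^0$. By stability, no edge $ab$ has $a$ in a lower class than $b$.

Choose the required forest profile on $X^0$, using Lemma 2 if necessary. Then choose forest profiles sufficiently low on $X^-$ and sufficiently high on $X^+$. Their union is stable, and is a forest profile. ∎

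## 3 Elimination of Inner Nodes

In this section we remove a node of $A$ and replace its $m$ neighbors by $m-1$ new nodes. Each new node stands for an edge of a tree on the old neighbors. The tree depends on the level of the offers and may change infinitely often. Three lemmas control this dependence.

Let $S$ have surplus, with $|A|-|B|\le3$. Fix $z\in A$ with neighbor set $J$ of size $m\ge1$. Reparametrize the coordinates in $J$ so that all edges at $z$ are identity edges. Every stable profile then has $y_j\le y_z$ for $j\in J$.

For a nonempty proper subset $H$ of $J$, put
$$\mathrm{lo}_H(y)=\max_{j\in J\setminus H}y_j,\qquad \mathrm{hi}_H(y)=\min_{j\in H}y_j .$$
Let $U_H$ be the open set of all $t$ such that $\mathrm{lo}_H(y)<t<\mathrm{hi}_H(y)$ for some forest profile $y$. We call $y$ a *witness* for $H$ at $t$.

**Lemma 4.** *If a forest profile satisfies $\mathrm{lo}_H(y)<\mathrm{hi}_H(y)$, then $[\mathrm{lo}_H(y),\mathrm{hi}_H(y)]\subseteq U_H$. If $U_H\ne\mathbb R$, there is an increasing bijection $\phi_H\ge\mathrm{id}$ of $\mathbb R$, equal to the identity outside $U_H$, such that*
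$$\phi_H(\mathrm{lo}_H(y))\ge\mathrm{hi}_H(y)\quad\text{for every forest profile }y .$$

*Proof.* Interior points of the interval are witnessed by $y$. Its endpoints are witnessed by slightly lower and slightly higher forest profiles.

Suppose $U_H\ne\mathbb R$, and let $(\alpha,\omega)$ be a component of $U_H$. For $s$ in this component, let $\theta(s)$ be the supremum of $s$ and of all values $\mathrm{hi}_H(y)$ for forest profiles with $\alpha<\mathrm{lo}_H(y)\le s$. The function $\theta$ is nondecreasing and at most $\omega$. We claim that $\theta(s)<\omega$, and that $\theta(s)\to\alpha$ as $s\downarrow\alpha$.

If not, some sequence of forest profiles has a limit $\bar y$ with $\mathrm{lo}_H(\bar y)<\mathrm{hi}_H(\bar y)$, and with $\mathrm{hi}_H(\bar y)=\omega$ or $\mathrm{lo}_H(\bar y)=\alpha$. If either $\mathrm{lo}_H(\bar y)$ or $\mathrm{hi}_H(\bar y)$ is infinite, Lemma 3 gives $U_H=\mathbb R$. If both are finite, Lemma 3 gives a forest profile with the same two values, so $\alpha$ or $\omega$ belongs to $U_H$. Both cases are contradictions.

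Choose a sequence $(s_n)_{n\in\mathbb Z}$ increasing strictly from $\alpha$ to $\omega$. By the claim, there is another such sequence with $t_n\ge\theta(s_{n+1})$. Set $\phi_H(s_n)=t_n$ and interpolate linearly. This is an increasing bijection of the component, and it dominates $\theta$. Do the same on every component. ∎

The next lemma is the only place where $|A|-|B|\le3$ is used. Call a tree on $J$ **admissible at $t$** if every $H$ with $t\in U_H$ is connected in it.

**Lemma 5.** *For every $t$ there is a tree that is admissible at $t$.*

*Proof.* Let $\mathcal H=\{H:t\in U_H\}$. By the theorem of Duchet, Flament and Slater [4, Section 1.3], the required tree exists if two conditions hold: every pairwise intersecting subfamily of $\mathcal H$ has a common element, and the intersection graph of $\mathcal H$ has no chordless cycle of length at least four.

Consider the coordinatewise minimum $y$ of forest profiles $y^1,\dots,y^q$. It is stable. Put each node in the class of the first index that attains its minimum. If $b$ is in class $l$ and $ab\in EQ(y^l)$, then for every $l'$
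$$g_{ab}(y^{l'}_a)\ge y^{l'}_b\ge y^l_b=g_{ab}(y^l_a),$$
and the middle inequality is strict for $l'<l$. Hence $a$ is in class $l$ and $ab\in EQ(y)$. It follows that $y$ is a forest profile. In particular, $\mathcal H$ is closed under nonempty intersections.

Apply this to witnesses of three sets in $\mathcal H$ with empty intersection. Then $y_j<t<y_z$ for all $j\in J$, so $z$ is isolated in $EQ(y)$. Each class that meets $B$ has more nodes in $A-z$ than in $B$. If all three classes met $B$, we would have $|A|-1\ge|B|+3$. Therefore
$$\text{one of the three classes contains no node of }J.\tag{2}$$

Suppose the three sets intersect pairwise. A node lying in two of them belongs to the class of the third, which contradicts (2). So any three pairwise intersecting members of $\mathcal H$ have a common element. The first condition follows by induction, replacing two members by their intersection.

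Now let $H^1,\dots,H^q$ be a chordless cycle with $q\ge4$, and let $y^1,\dots,y^q$ be witnesses. Color $j\in J$ red if $y^1_j\le y^2_j$, and blue otherwise. For $l\ge3$ we have $H^1\cap H^2\cap H^l=\emptyset$, so (2) applies to $y^1,y^2,y^l$. The nonempty set $H^1\cap H^2$ lies in the third class. The red nodes of $H^l$ lie in the first class and its blue nodes in the second. Hence $H^l$ has only one color.

Consecutive sets meet, so $H^3\cup\dots\cup H^q$ has only one color. But $H^2\cap H^3$ avoids $H^1$ and is red, while $H^1\cap H^q$ avoids $H^2$ and is blue. This contradiction proves the second condition. ∎

**Lemma 6.** *One can choose an admissible tree at every $t$, and label its edges $e_1(t),\dots,e_{m-1}(t)$, so that the following holds. For all $c$ and $H$, the truth of $e_c(t)\subseteq H$ is constant on each component of $U_H$.*

*Proof.* There are finitely many choices at each level, and each constraint involves two levels. By Tychonoff's theorem, it suffices to treat finitely many levels $t_1<\dots<t_n$. Choose an admissible tree at each of them, and label the first tree arbitrarily.

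Let $\mathcal G=\{H:[t_i,t_{i+1}]\subseteq U_H\}$. The intersection $H^*$ of any subfamily of $\mathcal G$ is empty or connected in both the trees at $t_i$ and $t_{i+1}$. So it contains $\max(|H^*|-1,0)$ edges of each. By inclusion and exclusion, for every subfamily, the two trees have equally many edges that lie in exactly those members of $\mathcal G$. Transfer the labels from $t_i$ to $t_{i+1}$ by a bijection that respects these subfamilies. ∎

We can now carry out the elimination.

**Theorem 1.** *Let $S$ have surplus, with $r=|A|-|B|\le3$, and let $K\subseteq A$ contain a base. There is a network $S^*$ with surplus, with sides $K$ and $B^*$, where $|B^*|=|K|-r$, that has the following properties.*

1. *Its bases are the bases of $S$ contained in $K$.*
2. *For each such base $I$, the maps $Y^I$ of $S$ and $S^*$ agree on $K$.*

*Proof.* By induction, it suffices to treat $K=A-z$. Since some base avoids $z$, we have $m\ge1$.

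*The new network.* Delete $z$ and $J$, and add nodes $c=1,\dots,m-1$ to $B$. Say that $j\in J$ is *excluded for $c$* if some $H\not\ni j$ has $U_H=\mathbb R$ and contains $e_c(t)$ for all $t$. If $j$ is not excluded, define
$$\psi_{cj}(t)=\max\Big(\{t\}\cup\{\phi_H(t):\ j\notin H,\ t\in U_H,\ e_c(t)\subseteq H\}\Big).$$
By Lemma 6, each $H$ contributes on a union of components of $U_H$, and $\phi_H$ maps each component onto itself. Thus $\psi_{cj}$ is a maximum of finitely many increasing bijections, and is itself one. If $j\in e_c(t)$, then $j$ is not excluded and $\psi_{cj}(t)=t$.

For $a\ne z$, put
$$g_{ac}=\min_j\ \psi_{cj}^{\,m}\circ g_{aj},$$
where the power denotes iteration. The minimum is over the neighbors $j\in J$ of $a$ that are not excluded for $c$. If there are none, the edge $ac$ is omitted. This defines $S^*$.

*Transfer of a matching.* Let $y$ be a forest profile of $S$, and let $M$ be a tight matching that covers $B$ and $z$. Let $t_1<\dots<t_q$ be the values of $y$ on $J$. For $l\le q$, put
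$$H_l=\{j\in J:y_j\ge t_l\},\qquad C_l=\{c:e_c(t_l)\subseteq H_l\}.$$
The partner $j_0$ of $z$ lies in $H_q$. Put $H_{q+1}=\{j_0\}$ and $C_{q+1}=\emptyset$.

For $l<q$, Lemma 4 gives $[t_l,t_{l+1}]\subseteq U_{H_{l+1}}$. Lemma 6 then gives
$$C_{l+1}=\{c:e_c(t_l)\subseteq H_{l+1}\},\tag{3}$$
and this also holds for $l=q$.

In the tree at level $t_l$, the sets $H_l\supseteq H_{l+1}$ are subtrees. So $C_l\supseteq C_{l+1}$. Send each $c\in C_l\setminus C_{l+1}$ to the end $j(c)$ of $e_c(t_l)$ that is farther from $H_{l+1}$. This is a bijection onto $H_l\setminus H_{l+1}$. Set $y^*_c=t_l$, and match $c$ to the former partner of $j(c)$. Keep all other values and matched edges. The new matching covers $B^*$ and misses the same nodes of $A$ as $M$.

*Stability.* Let $c\in C_l\setminus C_{l+1}$, and let $j$ not be excluded for $c$. We claim that $\psi^m_{cj}(y_j)\ge t_l$. This is clear if $y_j\ge t_l$.

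Otherwise $y_j=t_i$ with $i<l$. For $i\le s<l$, we have $j\notin H_{s+1}$ and $c\in C_{s+1}$. By (3), $e_c(t_s)\subseteq H_{s+1}$. Since $j$ is not excluded, $U_{H_{s+1}}\neq\mathbb R$, and so
$$\psi_{cj}(t_s)\ge\phi_{H_{s+1}}(t_s)\ge t_{s+1}.$$
Iterating proves the claim.

Since $g_{aj}(y_a)\ge y_j$, we obtain $g_{ac}(y_a)\ge t_l$ on every new edge. Equality holds for the new partner of $c$, because $\psi_{c,j(c)}(t_l)=t_l$. Thus $y^*$ is stable and the new matching is tight.

*Bases and forest profiles.* The profile $y^*$ does not depend on $M$. For any $a\ne z$, switching $M$ along a tight alternating path gives a matching that misses $a$ and still covers $z$. Transferring these matchings shows that $y^*$ is a forest profile. Hence $S^*$ has surplus, and every base $I\not\ni z$ of $S$ is a base of $S^*$. By uniqueness in Lemma 2, the two maps $Y^I$ agree on $A-z$.

The bases of $S^*$ are those of the dual of a transversal matroid, so any two are joined by single exchanges. If one of them were not a base of $S$, there would be a common base $I$ and an exchange $I-i+a$ that is a base of $S^*$ only. By claim 3 of Lemma 2, the two functions $Y^I_a$ would then differ, a contradiction. ∎

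**Theorem 2.** *Every network with $k$ terminals and $\min(r_A,r_B)\le3$ is equivalent to one with at most $3k$ inner nodes. In particular, this holds for every network with $k\le7$.*

*Proof.* By symmetry, assume $r_A\le3$. If no matching covers the inner nodes, there are no records. In that case give each terminal a private neighbor and add one isolated inner node. From now on, assume that a matching $M$ covers the inner nodes.

*Moving the terminals to $A$.* For each terminal $b\in B$, attach a new terminal $a'$ by an identity edge, and make $b$ inner. An old outcome extends with $p_{a'}=p_b$, where $a'$ is matched exactly when $b$ was unmatched.

Conversely, take a new outcome. If $a'$ is matched, then $p_b=p_{a'}$. If it is not, we can raise $b$ and its partner until $p_b=p_{a'}$, and stability is preserved. So the records correspond bijectively. We may now assume $K\subseteq A$ and $|A|-|B|=r_A$.

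A matched terminal in $A$ can always be lowered together with its partner, because it has no other neighbor. We use this twice below.

*Obtaining surplus.* Let $Z$ be the set of nodes not reached by $M$-alternating paths from unmatched nodes. The neighbors of $Z\cap B$ are exactly the equally many nodes of $Z\cap A$. So every outcome matches $Z$ within itself. By Lemma 1, every outcome of $S-Z$ extends to $S$ with arbitrarily high values on $Z$. Hence the terminals in $Z$ are always matched, and their values are arbitrary and independent of the rest of the record.

The network $S-Z$ is empty or has surplus. In the latter case, claim 1 of Lemma 2 describes its records. The unmatched terminals form a base $I$, and every other terminal $a$ satisfies
$$p_a\le Y^I_a(p_I).\tag{4}$$
Every such choice of $I$ and $p$ occurs.

*The replacement.* Apply Theorem 1 to $S-Z$, if it is nonempty, and to the set $K\setminus Z$. Add each node of $K\cap Z$ with a private neighbor. Then attach to each $a\in K$ a path $a,b_a,\hat a$ of identity edges, and make $\hat a$ the terminal. There are at most $3k$ inner nodes.

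In an outcome, $p_a\le p_{\hat a}$ if $\hat a$ is unmatched, and $p_{\hat a}\le p_a$ if it is matched. So every new record satisfies (4), by claim 1 of Lemma 2. Conversely, a record satisfying (4) is realized by using $Y^I$ on $S^*$ and setting $p_{b_a}=p_{\hat a}$. The terminals from $Z$ are again always matched and unrestricted.

Finally, for each terminal that was originally in $B$, delete $\hat a$ and make $b_a$ the terminal. This reverses the first step. ∎

## 4 An Incompressible Network

We first find quantities that are defined inside a network but determined by its records. We then construct records that force many nodes to order the outcomes differently.

### 4.1 Crossings

Let $\Omega$ be a finite set of **scenarios**, indexing outcomes $(p^\rho,M^\rho)$ of a network with terminals. Each node $u$ orders $\Omega$ by the values $p_u^\rho$. Ties are broken by one fixed order on $\Omega$. Let $D_u(\rho)$ be the set of scenarios below $\rho$ at $u$. Then
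$$D_a(\rho)\subseteq D_b(\rho)\quad\text{whenever }ab\in M^\rho.\tag{5}$$
Indeed, $\tau\in D_a(\rho)$ gives $p_b^\tau\le g_{ab}(p_a^\tau)\le g_{ab}(p_a^\rho)=p_b^\rho$, and a tie at $b$ forces a tie at $a$.

For each $\rho$ and each $ab\in M^\rho$, list $D_b(\rho)\setminus D_a(\rho)$ in any order as $\tau_1,\dots,\tau_q$. We say that $\rho$ *passes* these scenarios on $ab$. Each $\tau_i$ gives a **crossing** with **members** $\rho,\tau_i$ and **context**
$$D_a(\rho)\cup\{\tau_1,\dots,\tau_{i-1}\}.$$

A nonempty set $T\subseteq\Omega$ **counts** a crossing if it contains both members and the rest of $T$ lies in the context. Every subset of $T$ that contains the members then counts the crossing too. Let $N(T)$ be the number of crossings counted by $T$.

**Lemma 7.** *The number $N(T)$ depends only on the records of the scenarios. It does not depend on the network or on the chosen lists.*

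*Proof.* For $\rho\in T$ and $ab\in M^\rho$, the number of counted crossings in the corresponding list is
$$\mathbf 1[T-\rho\subseteq D_b(\rho)]-\mathbf 1[T-\rho\subseteq D_a(\rho)].$$
Let $\rho_u$ be the highest element of $T$ at $u$. Summing over $\rho$ and $ab$ gives
$$N(T)=\#\{b\in B:b\text{ is matched in }\rho_b\}-\#\{a\in A:a\text{ is matched in }\rho_a\}.$$
The records determine the contribution of the terminals. The inner nodes contribute $|B^\circ|-|A^\circ|$. In any record, this equals the number of matched terminals in $A$ minus the number in $B$. ∎

**Lemma 8.** *Suppose we are given a bipartite graph with terminals, matchings $M^\rho$ covering its inner nodes, and a linear order on $\Omega$ at each node, such that (5) holds. Let $p^\rho_u\in\{1,\dots,|\Omega|\}$ be the position of $\rho$ at $u$. There are piecewise linear edge functions that make every $(p^\rho,M^\rho)$ an outcome.*

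*Proof.* Fix an edge $ab$, and call $\rho$ a user if $ab\in M^\rho$. By (5), the users have the same order at both ends. Set $g_{ab}(p_a^\rho)=p_b^\rho$ for each user.

For a non-user $\tau$, let $\rho$ be the next user above it at $a$. Then (5) gives $p_b^\tau\le p_b^\rho-1$. Choose $g_{ab}(p_a^\tau)$ in $(p_b^\rho-1,p_b^\rho)$. If there is no such user, choose a value above $|\Omega|$. These choices can be made strictly increasing, and they extend to a piecewise linear bijection. ∎

### 4.2 Construction

Fix $L\ge1$ and put $n=3L$. Take a path
$$a_0,b_1,a_1,b_2,\dots,b_n,a_n,b_{n+1},$$
whose two ends are terminals. Add hubs $s_0,s_1,s_2\in A$ and $d_0,d_1,d_2\in B$, with indices read modulo 3. Add the edges $s_ib_i$ and $a_id_i$ for $1\le i\le n$. Attach to each hub a path of two edges that ends in a terminal. This graph $S_L$ has $6L+20$ nodes and eight terminals, and $r_A=r_B=4$.

For each **thread** $t\in\{1,\dots,L\}$, there is a scenario $\beta_t$, called a **marker**, and there are scenarios $\sigma_{h,t}$ for $-3\le h\le n$, called **tokens**. The **height** of $\sigma_{h,t}$ is $h+3t$.

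*Matchings.* Markers, and tokens with $h<0$, use $M_0=\{a_ib_i:1\le i\le n\}$. For $h\ge0$, the matching of $\sigma_{h,t}$ is obtained from $M_0$ as follows:

- remove $a_hb_h$ and $a_{h+1}b_{h+1}$, where these belong to $M_0$;
- add $a_hb_{h+1}$;
- add $s_hb_h$ if $h\ge1$, and add $a_{h+1}d_{h+1}$ if $h\le n-1$.

On each attached path, the middle node is matched to the hub if the hub is free, and to the terminal otherwise.

*Orders.* At $b_i$, order the scenarios lexicographically by the keys
$$\beta_t\mapsto(t,-t,0),\qquad \sigma_{h,t}\mapsto\Big(t+\Big\lceil\frac{h-i}3\Big\rceil,\,-t,\,\kappa\Big),$$
where $\kappa=1,2,3$ according as $h\equiv i-1,\ i,\ i-2\pmod 3$. The order of the tokens depends only on $i$ modulo 3.

At $a_i$, use the same keys, but exchange the adjacent tokens $\sigma_{i-1,t}$ and $\sigma_{i,t}$ for every $t$. At $s_i$, order the tokens as at $b_i$ and put all markers above them. At $d_i$, order the tokens as at $b_i$ with the values $\kappa=1$ and $\kappa=2$ exchanged, and put all markers below them. The attached paths copy the orders of their hubs.

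*Verification of (5).* On the edges $a_ib_i$ and on the attached paths, the two sets in (5) are equal. It remains to follow a token $\sigma_{h,t}$, of height $w$, over its added edges.

- On $s_hb_h$, the tokens below it stay the same, and it passes the markers $\beta_j$ with $j\le t$.
- On $a_{h+1}d_{h+1}$, the tokens below it stay the same, and it passes the markers $\beta_j$ with $j>t$.
- On $a_hb_{h+1}$, the markers below it are those with $j\le t$ at both ends. At $a_h$, the tokens below it are those of height at most $w-3$, and those of height at most $w$ in threads $t'>t$. At $b_{h+1}$, both height bounds increase by one.

So on $a_hb_{h+1}$ it passes exactly
$$\text{the tokens of height }w-2\text{ in threads }t'\le t,\text{ and of height }w+1\text{ in threads }t'>t.\tag{6}$$
Thus (5) holds, and Lemma 8 supplies the edge functions of $S_L$.

*Counts.* Fix a thread $t$ and a marker $\beta=\beta_j$. Call $\beta$ *early* if $j\le t$, and *late* otherwise. Write $h$ for the token $\sigma_{h,t}$. The crossings of $S_L$ whose members are among these scenarios are the following, each occurring once.

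| Members | Range | Tokens $g$ of the thread in the context |
|---|---|---|
| $h,\ h-2$ | $0\le h\le n$ | $g\le h-3$ |
| $h,\ \beta$ with $\beta$ early | $1\le h\le n$ | $g\le h-3$ or $g=h-1$ |
| $h,\ \beta$ with $\beta$ late | $0\le h\le n-1$ | $g\le h-2$ or $g=h+1$ |

In the first row, the context contains $\beta$ exactly when $\beta$ is early. For both kinds of marker, the table gives
$$
\begin{aligned}
&\text{(a)}\quad N(\beta,h-2,h-1,h)=0 &&(-1\le h\le n),\\
&\text{(b)}\quad N(\beta,h-2,h)=1 &&(0\le h\le n-1),\\
&\text{(c)}\quad N(\beta,h-3,h-1,h)=1 &&(1\le h\le n),\\
&\text{(d)}\quad N(h-3,h-1,h)=0 &&(1\le h\le n),\\
&\text{(e)}\quad N(\beta,h-4,h-3,h-2,h)=1 &&(1\le h\le n-1).
\end{aligned}
$$

### 4.3 Lower Bound

Let $S'$ be any network that has the records of these scenarios among its records. Choose a corresponding outcome of $S'$ for each scenario. By Lemma 7, all numbers $N(T)$ are the same as in $S_L$. In particular, each pair of scenarios has the same number of crossings in both networks.

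For $h\ge0$, let $C_{h,t}$ be the context of the unique crossing of $\sigma_{h,t}$ and $\sigma_{h-2,t}$ in $S'$.

**Proposition 1.** *For any choice of lists and any $0\le h\le n-1$, we have $\beta_j\in C_{h,t}$ if and only if $j\le t$.*

*Proof.* Fix $t$ and $\beta=\beta_j$, and drop $t$ from the notation. Suppose that $\beta\in C_{h-1}$, where $1\le h\le n$.

Consider the crossing counted in (c). If $h$ were not a member, the set $\{\beta,h-3,h-1\}$ would count it. This set also counts the crossing of $h-3$ and $h-1$, so by (b) the two crossings would coincide. Then $h\in C_{h-1}$, contrary to (d). Thus $h$ is a member. It crosses neither $h-3$ nor $h-1$, so
$$\beta\text{ and }h\text{ have a crossing whose context contains }h-1.\tag{7}$$
This is their only crossing. By (a), its context does not contain $h-2$.

Suppose also that $h\le n-1$. The crossing counted in (e) has $h$ as a member, since otherwise it would contradict (a) at $h-2$. Its other member is $\beta$ or $h-2$, and we have just ruled out $\beta$. Hence $\beta\in C_h$.

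If $\beta$ is early, it crosses neither $-2$ nor $0$. Then (b) gives $\beta\in C_0$, and induction gives $\beta\in C_h$ for all $h\le n-1$.

If $\beta$ is late and belongs to some $C_h$ with $h\le n-1$, induction gives $\beta\in C_{n-1}$. By (7), it then crosses the token $n$. But a late marker has no such crossing. ∎

**Theorem 3.** *The network $S_L$ has eight terminals, $6L+20$ nodes and piecewise linear payoffs. Every equivalent network has at least $L$ nodes in $A$. The same is true of every network that has the $L(3L+5)$ records constructed above. For any fixed $r_A,r_B\ge4$, networks with these ranks admit no bound on the size of a smallest equivalent network.*

*Proof.* For each thread $t$, put $h_t=3(L-t)$, and let
$$\xi_t=\sigma_{h_t,t},\qquad \eta_t=\sigma_{h_t-2,t},\qquad F_t=C_{h_t,t}.$$
Every $\xi_t$ has height $3L$, and every $\eta_t$ has height $3L-2$.

In $S'$, one of $\xi_t,\eta_t$ passes the other on some edge. Put the passed scenario first in that list. The $2L$ scenarios are distinct, so these choices do not conflict. Each $F_t$ is now an initial segment of the order at some node of $A$.

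Let $t<t'$. Proposition 1 gives $\beta_{t'}\in F_{t'}\setminus F_t$.

By (6), $\eta_{t'}$ crosses neither $\xi_t$ nor $\eta_t$. In $S_L$ it lies below $\xi_t$ at $a_{h_t}$, so $N(\xi_t,\eta_t,\eta_{t'})=1$. In $S'$, the only crossing that this triple can count is that of $\xi_t$ and $\eta_t$. Hence $\eta_{t'}\in F_t$. On the other hand $\eta_{t'}\notin F_{t'}$, because it is a member of that crossing.

The sets $F_1,\dots,F_L$ are therefore pairwise incomparable. Initial segments of one order are nested, so these sets come from $L$ different nodes of $A$.

For larger ranks, add isolated edges with one terminal end. Each raises one of the two ranks by one. Give both ends of each such edge the same order. No crossings are added, and the proof is unchanged. ∎

**Remark.** The lower bound of $L$ nodes for $S_L$ also holds when offers must be nonnegative and inner nodes may stay unmatched with offer zero. Translating the offers on $B$ makes all offers in our scenarios positive.

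Given a replacement in this model, join each inner node to a new dummy on the opposite side, and join all pairs of dummies on opposite sides. Use identity edges, and give every dummy the value zero. Match each unmatched inner node to its dummy. Our scenarios match equally many terminals on the two sides, so the remaining dummies can be matched to each other. Theorem 3, applied to the enlarged network, gives $|A|+|B^\circ|\ge L$ for the replacement.

## 5 Conclusions

When offers are unrestricted and inner nodes must be matched, a size bound for equivalent networks exists exactly when one of the two ranks is at most three. The threshold comes from a count: an isolated node and three separate parts with surplus require $|A|-|B|\ge4$. Below that value, the neighbors of any node can be arranged in a tree at each level, and the node can be eliminated. At rank four, a path with six hubs already admits no bounded replacement.

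Two questions remain. We have not proved a compression theorem for inner nodes with outside options, although the lower bound holds there. Also, Lemma 6 uses compactness, so Theorem 2 bounds the number of nodes without bounding the complexity of the new payoff functions. An effective version for piecewise linear payoffs would be of interest.
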